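# THE PRICE OF THE LARGEST ROOT: FINE TUNED NESTEROV METHODS ON STRONGLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonzaga and Karas fine tune Nesterov's method by giving each new lower model the largest weight that the convergence proof allows. We ask what this does to the iterates when the objective is strongly convex and the algorithm is not told so. With Nesterov's interpolation rule, the largest weight can destroy linear convergence: with step $1/L$, the worst-case error of the $N$-th iterate is of order $1/N^2$, even for scalar quadratics with curvature between $2L/3$ and $L$. Stopping any fixed fraction short of the largest weight keeps a linear rate. With two exact line searches per iteration, the worst-case linear rate is exactly that of Cauchy's method. Finally, consider the version with an adaptive convexity parameter, run with the suggested constants, an exact interpolation search and step $1/L$. For each condition number $\kappa\ge200$, it can need order $\kappa\log(1/\varepsilon)$ iterations as $\varepsilon\to0$.

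## 1. Introduction.

Consider the problem

$$(P)\qquad \text{minimize } f(x),\quad x\in\mathbb R^n,$$

where $f$ belongs to the class $\mathcal F(m,L)$ of $m$-strongly convex functions with an $L$-Lipschitz gradient, $0<m<L$. We translate the problem so that the minimizer is $0$ and $f(0)=0$, and we write

$$\kappa=\frac Lm,\qquad \rho=\frac{\kappa-1}{\kappa+1}.$$

The constant $m$ is used only in the analysis. The algorithms do not know it.

Nesterov's method [12] maintains a quadratic model $\phi_k$ and mixes a new lower model of $f$ into it with a weight $\alpha_k$. The error bound is proportional to $\prod(1-\alpha_k)$, so larger weights certify smaller errors. Gonzaga and Karas [6] observed that the largest valid weight is a root of a second degree equation. They built three algorithms on this root, which we call NG, GG and GA. The first keeps Nesterov's interpolation rule, the second replaces it by a line search, and the third adds a decreasing estimate of the convexity parameter. All three have error $O(1/k^2)$. Meng and Chen [11] pursue a related enlargement of the weight when $m$ is known.

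A better bound need not come with better iterates. The tests in [6] are strongly convex, and on such problems even plain steepest descent eventually beats $1/k^2$. So we ask: *does the largest root help the iterates to exploit strong convexity that they were not told about?*

Much is known for other weights. Nesterov's own method converges linearly without knowing $m$ (Li, Shi and Yuan [10]; Bao, Chen and Li [3]), and so do several variants with adaptive steps (Zhang and Yan [14]). The optimal order $\sqrt\kappa\log(1/\varepsilon)$ can be reached without $m$, even without restarts [9].

On the negative side, Arjevani and Shamir [1] treat methods with predetermined coefficients. The work closest to ours is by Kuruzov, Dorofeev and Gasnikov [8], who prove lower bounds of order $\kappa\log(1/\varepsilon)$ for subspace methods whose weights are fixed before the run and forget slowly. Neither result covers the largest root, which depends on the computed values and can be arbitrarily close to 1. We know of no earlier lower bounds specific to the algorithms of [6].

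Our answers are the following.

- **NG can lose linear convergence.** If $\kappa\le3/2$, its gradient evaluation points converge sublinearly for every $f$ and every start, unless one of them is exactly the minimizer (Theorem 3.3). With step $1/L$, strong convexity does not improve the worst-case order $1/N^2$ of the last iterate when $\kappa\ge 3/2$ (Theorem 3.6). With the same step, we find an explicit power law on an open cone of starting points, for almost every quadratic with curvature below $L$ (Theorem 3.7).
- **The cause is the root itself.** Going any fixed fraction $\sigma<1$ of the way from Nesterov's weight to the largest one gives linear convergence on all of $\mathcal F(m,L)$ (Theorem 3.1).
- **GG has the worst-case rate of Cauchy's method.** With exact searches this rate is exactly $\rho^2$, already for quadratics in three variables (Theorem 4.1).
- **GA is not accelerated.** With the suggested constants, an exact interpolation search and step $1/L$, its error can eventually stay above $\rho^{2k}$, for each $\kappa\ge200$ (Theorem 5.3).

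**Structure of the argument.** The usual Lyapunov function of Nesterov's method (see [4]) decreases by two terms. One is the slack in the convergence proof, and this slack produces the linear rate. The largest root sets it to zero. The auxiliary point $v^k$ can then stay far from the solution. In NG it pulls the iterates away, and in GG it supplies a useless search direction. In GA it does approach the solution, but the iterates can be caught in a slow spiral.

**Structure of the paper.** Section 2 states the algorithms and an energy identity. Sections 3, 4 and 5 treat NG, GG and GA respectively.

## 2. Description of the algorithms.

### 2.1. The algorithms.

We follow the preprint version of [6].

**Algorithm 2.1.** *Prototype with the largest root.*

Data: $x^0=v^0\in\mathbb R^n$ and $\gamma_0>\mu_0\ge0$. For $k=0,1,\dots$:

1. Set $d^k=v^k-x^k$, choose $\theta_k\in[0,1]$ and set $y^k=x^k+\theta_kd^k$.
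2. Set $g^k=\nabla f(y^k)$. Stop if $g^k=0$.
3. Set $x^{k+1}=y^k-\nu_kg^k$.
4. Let $\alpha_k$ be the largest $\alpha\in(0,1)$ with $\min_x\,[(1-\alpha)\phi_k(x)+\alpha\ell_k(x)]=f(x^{k+1})$, where
$$\phi_k(x)=f(x^k)+\frac{\gamma_k}2\|x-v^k\|^2,\qquad \ell_k(x)=f(y^k)+(g^k)^T(x-y^k)+\frac{\mu_k}2\|x-y^k\|^2 .$$
5. Let $v^{k+1}$ be the minimizer of this combination, and set $\gamma_{k+1}=(1-\alpha_k)\gamma_k+\alpha_k\mu_k$.

**Steepest descent step.** A step $\nu_k>0$ is *admissible* if $f(x^{k+1})\le f(y^k-g^k/L)$. The step $1/L$ and the exact line search are admissible. All steps below are admissible, so

$$\Delta_k:=f(y^k)-f(x^{k+1})\ge\frac{\|g^k\|^2}{2L}.\tag{2.1}$$

**Choice of the parameters.**

- **NG** (labelled $\theta_N,\alpha_G$ in [6]): $\mu_k=0$, and $\theta_k\in(0,1)$ solves $2L\theta^2=(1-\theta)\gamma_k$.
- **GG** (labelled $\theta_G,\alpha_G$): $\mu_k=0$, and $\theta_k$ minimizes $f(x^k+\theta d^k)$ on $[0,1]$. Inexact searches are also allowed in [6]. We study the exact one.
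- **GA** (Algorithm 4.1 of [6], with its suggested constants): $\theta_k$ is as in GG, $\gamma_0=L$ and $\mu_0=L/100$. Before step 4, $\mu_k$ is divided by 10 if $\gamma_k<1.02\mu_k$. It is then replaced by $\tilde\mu/10$ if it exceeds $\tilde\mu=\|g^k\|^2/(2\Delta_k)$. The resulting value, still called $\mu_k$, is used in the iteration and passed to the next one.

Multiplying $f,\gamma_k,\mu_k$ and $1/\nu_k$ by the same constant leaves the iterates unchanged. We use this to normalize $L$.

### 2.2. An energy identity.

Within one iteration we drop the index $k$ and write $+$ for $k+1$. Put $u=v-y$ and $\tau=\alpha/(1-\alpha)$. Minimizing $\phi+\tau\ell$ turns steps 4 and 5 into

$$\tau^2\|g\|^2-2\tau\gamma\, g^Tu-\tau\mu\gamma\|u\|^2=2(\gamma+\tau\mu)\,[f(x)-f(x^+)+\tau\Delta],\tag{2.2}$$

$$v^+=y+\frac{\gamma u-\tau g}{\gamma+\tau\mu},\qquad\gamma_+=\frac{\gamma+\tau\mu}{1+\tau}.\tag{2.3}$$

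When $\mu=0$, put $A=1/\gamma$ and measure the weight by $a=\tau/\gamma$. Then

$$A_+=A+a,\qquad v^+=v-ag,\tag{2.4}$$

and step 4 selects the largest root of the concave polynomial

$$Q(a)=A\,[f(x)-f(x^+)]+a\,[\Delta+g^Tu]-\frac{a^2}2\|g\|^2.\tag{2.5}$$

This root is positive and simple. For GG this follows from $Q(0)>0$, and for NG from (3.1) below. Define

$$E=Af(x)+\tfrac12\|v\|^2,\qquad e=\sqrt{2E},\qquad B=g^Ty-f(y).$$

Since $f\in\mathcal F(m,L)$, we have $\frac m2\|y\|^2\le B\le\frac L2\|y\|^2$.

**Lemma 2.2.** *For any $a>0$, the update (2.4) gives*

$$E_+=E-Q(a)-aB.\tag{2.6}$$

*If $a$ is the largest root of $Q$, then $E_+\le E$ and*

$$a\|g\|\le2e,\qquad aB\le2e\|y\|,\qquad g^Tv^+\le g^Ty.\tag{2.7}$$

*Proof.* Expanding $\|v-ag\|^2$ gives

$$E_+-E=(A+a)f(x^+)-Af(x)-ag^Tv+\tfrac12a^2\|g\|^2,$$

which is (2.6). At a root, $\|v\|$ and $\|v^+\|$ are at most $e$, so $a\|g\|=\|v^+-v\|\le2e$. The second inequality follows from $B\le\|g\|\|y\|$. At the largest root, $0\ge Q'(a)=\Delta+g^T(v^+-y)$, which gives the third. □

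## 3. Nesterov's choice of $\theta_k$.

In this section we normalize $L=1$, so that $2A\theta^2=1-\theta$. Nesterov's choice $\alpha=\theta$ corresponds to the weight $a_N=A\theta/(1-\theta)$, which satisfies

$$a_N=\frac1{2\theta}\ge\frac12,\qquad A+a_N=2a_N^2,\qquad a_Nu=A(y-x).$$

Let $D=f(x)-f(y)-g^T(x-y)\ge\frac m2\|x-y\|^2$. These relations and (2.1) give

$$Q(a_N)=AD+(A+a_N)\Big(\Delta-\frac{\|g\|^2}4\Big)\ge AD+\frac A4\|g\|^2>0.\tag{3.1}$$

So the largest root $a_G$ exceeds $a_N$. Any weight $a\ge a_N$ increases $\sqrt A$ by at least $a_N/(2\sqrt{A+a_N})=1/\sqrt8$. Hence

$$A_k\ge k^2/8.\tag{3.2}$$

### 3.1. Weights below the largest root.

Linear convergence with Nesterov-type weights is known [3, 10]. The next theorem extends it to almost the whole interval $[a_N,a_G]$.

**Theorem 3.1.** *Let $f\in\mathcal F(m,1)$ and $0\le\sigma<1$. Modify NG by choosing at each iteration any $a\in[a_N,\,a_N+\sigma(a_G-a_N)]$. Then for $k\ge1$,*

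$$f(x^k)\le\frac{8E_0}{k^2}\Big(1-\frac{1-\sigma}{6\kappa}\Big)^k.$$

*Proof.* By concavity, $Q(a)\ge(1-\sigma)Q(a_N)$. Strong convexity gives $f(y)\le\kappa\|g\|^2/2$ and $g^T(x-y)\le\kappa\|g\|^2/2+D$. Thus $f(x)\le\kappa\|g\|^2+2D$. Moreover,

$$\tfrac12\|v\|^2\le\|y\|^2+\|u\|^2,\qquad\|y\|^2\le4\kappa aB,\qquad\|u\|^2\le2A\|x-y\|^2\le4\kappa AD.$$

Adding these bounds and using (3.1), we get $E\le6\kappa\,(Q(a_N)+aB)$. By (2.6), $E_+\le(1-\frac{1-\sigma}{6\kappa})E$. The result follows from $f(x^k)\le E_k/A_k$ and (3.2). □

From now on $a=a_G$. We use the scaled variables

$$t=\frac1{\sqrt{2A}},\qquad X=\frac x{te},\qquad Y=\frac y{te},\qquad V=\frac ve .$$

The sequence $(t_k)$ decreases, and tends to zero in an infinite run. By the definitions,

$$\theta=t\sqrt{1-\theta},\qquad Y=(1-\theta)X+\sqrt{1-\theta}\,V,\qquad\|V\|^2+\frac{f(x)}{t^2e^2}=1.\tag{3.3}$$

### 3.2. Well conditioned functions.

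On these functions the steepest descent step is very effective, and the next interpolation undoes it.

**Lemma 3.2.** *Apply NG to $f\in\mathcal F(2/3,1)$.*

*(i) If $t_k\le10^{-3}$ and $y^k\ne0$, then $\|X^{k+1}\|\le0.42\,(1+\|X^k\|)$.*

*(ii) If $E_j>0$, $t_j\le10^{-3}$ and $\|X^j\|\le3/4$, then the algorithm never stops, and for $k\ge j$,*

$$144\,\|y^k\|^2\ge\frac{E_k}{A_k}\ge\frac{A_j^2E_j}{\big(\sqrt{A_j}+26(k-j)\big)^6}.\tag{3.4}$$

*Proof.* (i) The function $\frac12\|\cdot\|^2-f$ is convex with a $\frac13$-Lipschitz gradient, so $\|y-g\|\le\|y\|/3$. By admissibility,

$$\|x^+\|^2\le3f(x^+)\le\tfrac32\|y-g\|^2\le\|y\|^2/6.$$

By (3.3), $\|X\|^2\le3$ and $\|Y\|\le1+\|X\|\le3$. By (2.6) and (2.7), $a\|y\|\le3e$ and $e_+^2\ge e^2(1-4t\|Y\|)$. Therefore

$$\|X^+\|^2=\frac{2(A+a)\|x^+\|^2}{e_+^2}\le\frac{\|Y\|^2+6t\|Y\|}{6(1-12t)}\le\frac{(1+\|X\|+3t)^2}{6(1-12t)},$$

which implies (i).

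(ii) Suppose $\|X\|\le3/4$. By (3.3), $\|V\|^2\ge1-\|X\|^2/2\ge23/32$, and so

$$\tfrac74\ge\|Y\|\ge\sqrt{0.999\cdot23/32}-\tfrac34>\tfrac1{12}.$$

Thus the algorithm does not stop, $E_+>0$, and (i) gives $\|X^+\|\le3/4$. By induction this holds for all $k\ge j$. Since $\|y\|^2=\|Y\|^2E/A$, the first inequality of (3.4) follows.

Next, $a\le3e/\|y\|\le36/t$. Hence $\sqrt{A_+}\le\sqrt A+26$, and $z:=a/A\le72t\le0.072$. Also $aB\le a\|y\|^2/2\le\frac{49}{32}zE$. It follows that

$$E_+\ge\big(1-\tfrac{49}{32}z\big)E\ge\frac E{(1+z)^2}.$$

So $A_k^2E_k$ is nondecreasing for $k\ge j$, which gives the second inequality. □

**Theorem 3.3.** *Apply NG to any $f\in\mathcal F(2/3,1)$, with any $x^0$, any $\gamma_0>0$ and any admissible steps. Either some $y^k$ is the minimizer, or there is $c>0$ such that*

$$f(y^k)\ge c\,k^{-6}\qquad(k\ge1).$$

*In the second case, if $\nu_k=1$ and $\nabla f$ has a Lipschitz constant $L'<1$, then a bound of the same form holds for $f(x^k)$.*

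*Proof.* In an infinite run, Lemma 3.2(i) gives $\limsup\|X^k\|\le0.42/0.58<3/4$. So part (ii) applies from some index on. For the last claim, use $\|x^{k+1}\|\ge(1-L')\|y^k\|$. □

An exact line search does not in general restore linear convergence of $(x^k)$.

**Proposition 3.4.** *There are $f\in\mathcal F(2/3,1)$ on $\mathbb R^2$, a point $x^0$ and $c>0$ such that NG, with $\gamma_0=1$ and exact steepest descent steps, never stops and satisfies*

$$\max\{f(x^k),f(x^{k+1}),f(x^{k+2})\}\ge c\,k^{-6}\quad\text{for all large }k.$$

*Proof.* Let $\varphi$ be the polar angle of $x$, and set

$$f(x)=\tfrac12\|x\|^2\big(\tfrac56+\epsilon(\cos\varphi+\sin2\varphi)\big).$$

For small $\epsilon$, $f\in\mathcal F(2/3,1)$. Fix $x^0\ne0$.

For $\epsilon=0$ we have $x^k=0$ for $k\ge1$. Solving $Q(a)=0$ gives $a_0>\nu_0$, so that $v^1\ne0$, and then $v^{k+1}=-(1-\theta_k)v^k$. Thus the hypotheses of Lemma 3.2(ii) hold strictly at some index. By continuity they also hold for a small $\epsilon>0$, which we now fix.

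By (3.4), it suffices to show that $X^k,X^{k+1},X^{k+2}$ cannot all tend to zero along a subsequence. Suppose they do. Along a further subsequence, (3.3) shows that $V^k,Y^k\to p$ and $V^{k+1},Y^{k+1}\to p'$ for unit vectors $p,p'$.

Since $g^k$ is a positive multiple of $y^k-x^{k+1}$, its direction tends to $p$. By homogeneity, $\nabla f(p)$ is parallel to $p$. Likewise $\nabla f(p')$ is parallel to $p'$.

Now $v^{k+1}-v^k$ is parallel to $g^k$ and $e_{k+1}/e_k\to1$, so $p'=\pm p$. The last inequality of (2.7) gives $p^Tp'\le0$, so $p'=-p$. The angle of $p$ must then satisfy both $2\cos2\varphi-\sin\varphi=0$ and $2\cos2\varphi+\sin\varphi=0$, which is impossible. □

### 3.3. Quadratic functions.

In this subsection $\gamma_0=L=1$, as recommended in [6], and $\nu_k=1$. The *scalar run* with parameter $\lambda$ is NG applied to $f(x)=\lambda x^2/2$ from $x^0=1$. We first examine what happens when it narrowly misses the minimizer.

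**Lemma 3.5.** *Suppose that the scalar run with parameter $\bar\lambda\in(0,1)$ stops at iteration $j$. Then $y^j$ is an analytic function of $\lambda$ near $\bar\lambda$. If $\lambda\to\bar\lambda$ through values with $y^j\ne0$, then $A_{j+1}\to\infty$, $X^{j+1}\to0$, and $E_{j+1}$ has a positive limit.*

*Proof.* The roots used before iteration $j$ are simple, which gives analyticity. At $\bar\lambda$ we have $j\ge1$ and $x^j=(1-\bar\lambda)y^{j-1}\ne0$. So at iteration $j$ the constant term of $Q$ has a positive limit, while its other coefficients tend to zero. Hence $a_j\to\infty$.

By (2.7), both $E_j-E_{j+1}\le2e_j|y^j|$ and

$$A_{j+1}|x^{j+1}|^2\le A_j|y^j|^2+2e_j|y^j|/\lambda$$

tend to zero. Since $E_j$ has a positive limit, the claims follow. □

**Theorem 3.6.** *There is $c>0$ with the following property. For every large $N$ there is $\lambda\in(2/3,1)$ whose scalar run satisfies*

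$$f(x^k)\ge c/N^2\qquad(3\le k\le N).$$

*Consequently, for every $\kappa\ge3/2$, the worst case of $f(x^N)/(L\|x^0\|^2)$ over $\mathcal F(m,L)$, for NG with $\gamma_0=L$ and step $1/L$, is $\Theta(1/N^2)$.*

*Proof.* The first weight solves $a^2=(1+a)(2-\lambda)$. For $\lambda=2/3$ we get $a_0=2$, $\theta_1=1/3$ and $y^1=1/9$. For $\lambda=1$ we get $x^1=0$ and $v^1<0$, so $y^1<0$. Let $\bar\lambda\in(2/3,1)$ be the largest zero of $y^1$.

The function $A_2$ is continuous on $(\bar\lambda,1)$ and tends to infinity at $\bar\lambda$. So for large $N$ there are $\lambda_N\to\bar\lambda$ with $A_2=N^2$. By Lemma 3.5, we may apply Lemma 3.2(ii) with $j=2$, and $E_2$ is bounded away from zero. Thus

$$|y^k|^2\ge\frac{E_2}{144\cdot27^6\,N^2}\qquad(2\le k\le N).$$

Since $x^{k+1}=(1-\lambda_N)y^k$, the lower bound follows. The upper bound is $f(x^N)\le E_0/A_N\le8\|x^0\|^2/N^2$. □

This theorem concerns the last iterate: in the example, $x^2$ is much better than $x^N$. The next result holds on a fixed function, needs no near miss, and places no restriction on the condition number.

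**Theorem 3.7.** *There is a countable set $\Lambda\subset(0,1)$ with the following property. Let $f(x)=\frac12x^THx$, where $H$ is positive definite with a simple largest eigenvalue $\lambda\in(0,1)\setminus\Lambda$. For all $x^0$ in an open cone containing the eigenvectors of $\lambda$, NG with $\gamma_0=L=\nu_k=1$ satisfies*

$$f(x^k)=k^{-2-\delta+o(1)},\qquad\delta=\frac{\lambda}{(2-\lambda)^2+\lambda(1-\lambda)^2/2}.$$

*Proof.* Put $b=at$. The pair $(X,V)$ lies on the ellipsoid $\|V\|^2+f(X)=1$. Since $B=f(y)$, equations (2.4)–(2.6) say that $b$ is the largest root of

$$\|V-bHY\|^2+(1+2bt)f(Y-HY)=1-2btf(Y),\tag{3.5}$$

and that

$$\frac{A_+}A=1+2bt,\qquad\frac{E_+}E=1-2btf(Y),\tag{3.6}$$

$$X^+=\sqrt{\frac{A_+E}{AE_+}}\,(Y-HY),\qquad V^+=\sqrt{\frac E{E_+}}\,(V-bHY).\tag{3.7}$$

*Step 1: the scalar run.* Put $r=1-\lambda$, $\chi=|X|$ and $w(\chi)=\sqrt{1-\lambda\chi^2/2}=|V|$.

For $k\ge1$, the last inequality of (2.7) gives $\operatorname{sign}(X^k)V^k\le t_k\chi_k/r$. Hence $V^k=-\operatorname{sign}(X^k)w(\chi_k)+O(t_k)$. The first inequality gives $b|Y|\le2/\lambda$. Thus for small $t_k$,

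$$|Y^k|=|w(\chi_k)-\chi_k|+O(t_k),\qquad\chi_{k+1}=\Psi(\chi_k)+O(\sqrt{t_k}),\tag{3.8}$$

where $\Psi(\chi)=r\,|w(\chi)-\chi|$. The error terms are locally uniform in $\lambda\in(0,1)$.

Since $\Psi(\chi)\le r\max\{1,\chi\}$, an infinite run has $\limsup\chi_k\le r$. On $[0,r]$ we have $w(\chi)>r$, because $r^2(1+\lambda/2)<1$. So $\Psi$ maps $[0,r]$ into itself, and there $|\Psi'|\le r(1+\lambda/2)<1$. Therefore $\chi_k$ tends to the fixed point of $\Psi$. This point is $r\xi$, where

$$w(r\xi)=(1+r)\xi,\qquad\xi^{-2}=(1+r)^2+\lambda r^2/2.$$

*Step 2: only countably many scalar runs stop.* Choose $r'\in(r,1)$ with $w(r')>r'$. By (3.8), a run with $\chi_k\le r'$ and $t_k$ small enough keeps these properties and never stops. Together with Lemma 3.5, this shows the following. If the run for $\bar\lambda$ stops at iteration $i$, then each nearby run either stops at $i$ or never stops.

Let $\Lambda_j$ be the set of parameters whose run stops at iteration $j$, and suppose it is uncountable. By analyticity it contains an open interval. Take a maximal one, $I$.

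If $I$ had an endpoint $\bar\lambda\in(0,1)$, then by continuity the run for $\bar\lambda$ would stop at some $i\le j$. The case $i<j$ contradicts the property just shown. The case $i=j$ contradicts maximality, by analyticity. So $I=(0,1)$.

However, as $\lambda\to0$, induction gives $x^i,v^i=1+O(\lambda)$ and $A_i=O(1)$ for $i\le j$. Indeed, $Q/\lambda^2$ then has bounded coefficients, and its leading coefficient tends to $-1/2$. Hence $y^j\to1$, a contradiction. So $\Lambda=\bigcup_j\Lambda_j$ is countable.

*Step 3: stability.* Let $p$ be a unit eigenvector for $\lambda$. Equations (3.3) and (3.5)–(3.7) define an odd map $\Phi_t:(X,V)\mapsto(X^+,V^+)$ on the ellipsoid.

At $t=0$ and $P=(-r\xi p,(1+r)\xi p)$, the roots of (3.5) are $0$ and $b_*=2(1+r)/\lambda$, and $\Phi_0(P)=-P$. The roots are distinct, so the map is smooth in $(X,V,t)$ near $(P,0)$.

Consider the derivative of $-\Phi_0$ at $P$. Along the scalar states it is $\Psi'(r\xi)$, of modulus less than 1. On the coordinates of any other eigenvalue $\lambda_i$, it is, up to sign,

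$$\begin{pmatrix}1-\lambda_i&1-\lambda_i\\-b_*\lambda_i&1-b_*\lambda_i\end{pmatrix}.$$

This matrix has determinant $1-\lambda_i\in(0,1)$ and trace $2-\lambda_i-b_*\lambda_i$. Its spectral radius is below 1 exactly when $0<b_*\lambda_i<2(2-\lambda_i)$, that is, when $0<\lambda_i<\lambda$.

So $-\Phi_0$ is a contraction on a small ball $U$ around $P$, in local coordinates with a suitable norm. Since $\Phi_t=\Phi_0+O(t)$, any run that enters $\pm U$ with $t$ small enough stays there and converges to $\pm P$.

For $\lambda\notin\Lambda$, Step 1 shows that the run from $p$ reaches the interior of this region. By continuity, so do the runs from nearby points. By homogeneity, so do the runs from their nonzero multiples.

*Step 4: the exponent.* In these runs, $b_k\to b_*$ and $f(Y^k)\to\lambda\xi^2/2=\delta/2$. By (3.6), $\sqrt{A_{k+1}}-\sqrt{A_k}\to b_*/\sqrt2$ and $E_k=A_k^{-\delta/2+o(1)}$. Finally, $f(x^k)=f(X^k)E_k/A_k$, and $f(X^k)$ has a positive limit. □

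**Remark.** As $\lambda\to0$, $\delta\sim\lambda/4$. A generous estimate of the Lipschitz constant therefore leaves little more than the rate $1/k^2$ in Theorem 3.7. Oscillations along the top eigenvector are known for the optimized gradient method [7] and for normalized gradient descent [2].

## 4. Choice of $\theta_k$ by a line search.

With a line search, $f(y^k)\le f(x^k)$, so a distant $v^k$ cannot undo a steepest descent step. We show that it may also contribute almost nothing.

For the upper bound we use a theorem of de Klerk, Glineur and Taylor [5]: for $f\in\mathcal F(m,L)$ with minimum value zero, an exact steepest descent step from $y$ gives $f(x^+)\le\rho^2f(y)$.

**Theorem 4.1.** *Fix $0<m<L$, $\gamma_0>0$ and $n\ge3$. Let $W_N$ be the supremum of $f(x^N)/f(x^0)$ over $f\in\mathcal F(m,L)$ and $x^0\ne0$, for GG with exact steepest descent steps. There is $c>0$ such that for all large $N$,*

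$$c\,N^{-30}\rho^{2N}\le W_N\le\rho^{2N}.$$

*In particular, $W_N^{1/N}\to\rho^2$. The lower bound holds on one quadratic, with a starting point depending on $N$.*

*Proof.* The upper bound follows from [5] and $f(y^k)\le f(x^k)$.

For the lower bound it suffices to take $n=3$. Normalize $m=1-\rho$ and $L=1+\rho$, and set

$$f(x)=\tfrac12x^THx,\qquad H=\operatorname{diag}(1-\rho,\,1+\rho,\,1),\qquad x^0=H^{-1}(\epsilon,\epsilon,1),\qquad\epsilon=N^{-15}.$$

Write $G^k=Hx^k$. The constants in $O(\cdot)$ depend only on $\rho$ and $\gamma_0$.

*The first iteration.* We have $\nu_0=1$ and $G^1=\epsilon\rho\,(1,-1,0)$. The weight solves $a_0^2=A_0+a_0$, so $h=a_0-1$ is positive and independent of $N$. Thus

$$v^1=(O(\epsilon),O(\epsilon),-h),\qquad2E_1=h^2+O(\epsilon^2).$$

The function values decrease, so $x^k,y^k,g^k=O(\epsilon)$ for $k\ge1$. By (2.7),

$$A_{k+1}f(x^{k+1})-A_kf(x^k)\le a_kf(y^k)\le a_k\|g^k\|\|y^k\|=O(\epsilon).$$

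Hence $A_kf(x^k)=O(N^{-14})$ for $1\le k\le N$.

*The induction.* We claim that for large $N$ and $1\le k\le N$,

$$\|v^k-(0,0,-h)\|\le N^{-5},\qquad|G_3^k|\le N^{-7}\|G^k\|,\qquad\big|\log|G_1^k/G_2^k|\big|\le N^{-3},\tag{4.1}$$

with $G^k\neq0$. This holds for $k=1$. Assume it up to some $k<N$. The estimates below then hold at each of the iterations $1,\dots,k$.

We have $\|d\|=h+o(1)$ and $|G^Td|=O(N^{-5})\|G\|$. Since $f(v)>f(x)$, we have $\theta<1$. Also $\theta\le|G^Td|/d^THd$, so

$$\|g-G\|=\theta\|Hd\|=O(N^{-5})\|G\|.$$

In particular, $g\ne0$ and $|g_3|=O(N^{-5})\|g\|$. The exact step satisfies

$$1/\nu=1+\rho\,(g_2^2-g_1^2)/\|g\|^2=1+O(N^{-3}).$$

From $G^+=(I-\nu H)g$ we obtain

$$\|G^+\|=(\rho+O(N^{-3}))\|G\|,\qquad|G_3^+|=O(N^{-8})\|G^+\|.\tag{4.2}$$

This proves the second condition at $k+1$.

The orthogonality $g^TG^+=0$ gives

$$\log|G_1^+/G_2^+|=-\log|G_1/G_2|+O(N^{-5}).$$

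This logarithm starts at zero, so at $k+1$ it is $O(N^{-4})$. This proves the third condition.

For the first condition, note that $g^Tu\ge0$ and $\Delta=\nu\|g\|^2/2$. Solving $Q(a)=0$ gives

$$a\|g\|\le\frac{2(\Delta+g^Tu)}{\|g\|}+\sqrt{2Af(x)}=\frac{2g^Tu}{\|g\|}+O(N^{-7}).$$

There are two cases.

- If $\theta>0$, then $g^Tu=0$. So $a\|g\|=O(N^{-7})$, while $|g_3|/\|g\|=O(N^{-5})$.
- If $\theta=0$, then $g=G$ and $u=d$. So $a\|g\|=O(N^{-5})$, while $|g_3|/\|g\|\le N^{-7}$.

In both cases $a|g_3|=O(N^{-12})$. Summing over the iterations, $v_3^{k+1}=-h+O(N^{-11})$. Since the energy does not increase,

$$(v_1^{k+1})^2+(v_2^{k+1})^2\le2E_1-(v_3^{k+1})^2=O(N^{-11}).$$

This proves the first condition and closes the induction.

By (4.2), $\|G^N\|=(1+o(1))\sqrt2\,\epsilon\rho^N$. The lower bound follows from $f(x^N)\ge\|G^N\|^2/(2L)$ and $f(x^0)=O(1)$. □

## 5. Adaptive convexity parameter.

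A positive $\mu_k$ draws $v^k$ towards the iterates, so GA needs a different example. We use circular level sets, as in Powell's example of slow progress for the Fletcher–Reeves method [13]. A convex perturbation far from the solution steers the first step, a device also used in [8].

Normalize $L=1$, let $m\le1/200$ and take $\nu_k=1$. Convexity gives $\Delta\le\|g\|^2$. Hence $\tilde\mu\ge1/2$, and the second test of GA never acts. Equation (2.2) has exactly one positive root, because $\|g\|^2>2\mu\Delta$ and $f(x)>f(x^+)$.

Put $\eta_k=\mu_k/\gamma_k$. The first test ensures $\eta_k\le1/1.02$, and also $\eta_k\ge1/10.2$ once it has acted.

For $0\le s\le1/4$, define on $\mathbb R^2$

$$f_s(x)=F_s(\|x\|)+\tfrac14\max\{x_1-\tfrac12,0\}^2,\qquad F_s(z)=\int_0^z\min\{\zeta/2,\ \max\{m\zeta,\zeta-s\}\}\,d\zeta.$$

The radial term has Hessian eigenvalues $F_s''\in\{m,1,\frac12\}$ and $F_s'(z)/z\in[m,\frac12]$ almost everywhere. Its Hessian is $I/2$ wherever the second term is nonzero. Hence $f_s\in\mathcal F(m,1)$. Moreover, $f_s(x)=m\|x\|^2/2$ for $\|x\|\le s$, and $f_s-f_0$ is constant for $\|x\|\ge2s$.

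If the point of a segment nearest to the origin has norm below $1/2$, then it minimizes $f_s$ on that segment.

Call an iteration *regular* if $\|x\|<1/2$, $y\ne0$ and $0<\theta<1$. Then $u\perp y$, and $g=\lambda y$ for some $\lambda\in[m,\frac12]$. Define

$$R=\frac{\|u\|}{\|y\|},\qquad\omega=\frac\gamma{\gamma+\tau\mu},\qquad b=\frac{\lambda\tau}{\gamma+\tau\mu}=\frac{\lambda(1-\omega)}\mu,\qquad Z=b^2+\omega^2R^2.$$

Dividing (2.2) by $(\gamma+\tau\mu)^2\|y\|^2$ and using (2.1), we obtain

$$b^2-\omega(1-\omega)R^2=\frac{2\omega\,[f(x)-f(y)]}{\gamma\|y\|^2}+\frac{2\Delta}{\gamma_+\|y\|^2}\ge\frac{\lambda^2}{\gamma_+}.\tag{5.1}$$

In particular, $b>\lambda$, $Z\ge\omega R^2$ and $\tau\ge\sqrt\gamma$. Since $\gamma_+/\gamma=1-\alpha(1-\eta)$, the last bound shows that $\gamma_k$ and $\mu_k$ tend to zero if all iterations $k\ge1$ are regular.

**Lemma 5.1.** *Suppose an iteration is regular, with $R\ge6/\lambda$ and $\mu\le\lambda^2/6$. Then the next iteration is regular, and*

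$$R_+=\frac{Z-(1+\lambda)b+\lambda}{(1-\lambda)\omega R}\ge\Big(1+\frac\lambda2\Big)R,\tag{5.2}$$

$$\frac{\|y^+\|^2}{\|y\|^2}=\frac{(1-\lambda)^2\omega^2R^2}{\omega^2R^2+(b-\lambda)^2},\qquad\theta_+\le\frac1{b-\lambda}.\tag{5.3}$$

*Proof.* By (2.3),

$$x^+=(1-\lambda)y,\qquad v^+=(1-b)y+\omega u,\qquad d^+=\omega u-(b-\lambda)y.$$

Also,

$$\sqrt Z\ge\max\{\omega R,\ (1-\omega)\lambda/\mu\}\ge\tfrac12\min\{R,\lambda/\mu\}\ge3/\lambda.\tag{5.4}$$

Since $b\le\sqrt Z$, this gives $(1+\lambda)b\le\lambda Z/2$. Therefore

$$-(x^+)^Td^+=(1-\lambda)(b-\lambda)\|y\|^2>0,$$

$$(v^+)^Td^+=(Z-(1+\lambda)b+\lambda)\|y\|^2\ge(1-\lambda/2)Z\|y\|^2>0.$$

So $y^+$ is the foot of the perpendicular from the origin, and it lies strictly inside the segment. The area of the parallelogram spanned by $x^+$ and $d^+$ is

$$\|y^+\|\|d^+\|=(1-\lambda)\omega R\|y\|^2.$$

We also have $\|u^+\|\|d^+\|=(v^+)^Td^+$ and $\theta_+=-(x^+)^Td^+/\|d^+\|^2$. These identities and $Z\ge\omega R^2$ give (5.2) and (5.3). □

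**Lemma 5.2.** *There is $s>0$ such that GA, applied to $f_s$ from $x^0=(1,10^{-3})$, is regular at every iteration $k\ge1$. Moreover, (5.2)–(5.4) hold at these iterations, and $R_k\to\infty$.*

*Proof.* First take $s=0$. Then $g^0=(\frac34,\frac1{2000})$ and $x^1=(\frac14,\frac1{2000})$. By (2.2), $\tau_0^2\ge1+\tau_0$, so $\tau_0>1.6$. Thus $v^1=x^0-ag^0$ with $a=\tau_0/(1+\tau_0/100)>3/2$, and the first coordinate of $v^1$ is below $-1/8$.

The line through $x^1$ and $v^1$ passes at a distance in $(0,\frac1{3000}]$ from the origin. Hence iteration 1 is regular, with $R_1>12$. Lemma 5.1 now applies repeatedly with $\lambda=1/2$. So $R_k\to\infty$ and $\mu_k\to0$.

Fix $K$ with $R_K\ge6/m$ and $\mu_K\le m^2/6$, and choose $0<s<\|y^K\|/2$. The norms of the iterates decrease, so the runs on $f_s$ and $f_0$ agree up to $y^K$. From then on, the hypotheses of Lemma 5.1 hold for every $\lambda\in[m,\frac12]$, and the lemma preserves them. □

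**Theorem 5.3.** *For every $\kappa\ge200$ there are $f\in\mathcal F(m,L)$ on $\mathbb R^2$ and $x^0$ such that GA with step $1/L$ satisfies*

$$f(x^k)\ge(1-1/\kappa)^{3.97k}\ge\rho^{2k}\quad\text{for all large }k.$$

*Its worst-case number of iterations to reduce the error by a factor $\varepsilon$ is therefore $\Theta(\kappa\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* Take the run of Lemma 5.2. Since $\|y^+\|\le(1-m)\|y\|$, it eventually stays in the region where $f=m\|\cdot\|^2/2$ and $\lambda=m$. By (5.4), $Z\to\infty$, so $b/Z\to0$. All asymptotic notation below refers to $k\to\infty$ with $m$ fixed.

Put $T=\gamma R/m$, so that $b/(\omega R)=\tau/T$. Since $(1-\omega)/\omega=\tau\eta$, inequality (5.1) gives

$$\tau\ge\eta T^2.\tag{5.5}$$

*Step 1: $T$ is bounded away from zero.* From (5.2) and $\gamma_+/\gamma=1/(\omega(1+\tau))$,

$$T_+=\frac{1+o(1)}{1-m}\cdot\frac{T^2+\tau^2}{T(1+\tau)}.$$

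The last fraction is at least $T/(1+T^2/4)$, because $\tau\le\tau^2/T^2+T^2/4$. It is also at least $\max\{T,\tau\}/(1+\tau)\ge\frac12\min\{T,1\}$.

So for large $k$, $T\le\sqrt m$ implies $T_+\ge T$, while $T>\sqrt m$ implies $T_+\ge\sqrt m/2$. This proves the claim.

*Step 2: the right-hand side of (5.1) is negligible.* By Step 1 and (5.5), $\tau$ and $1-\omega$ are bounded away from zero. Hence $1/b=O(\mu)$. Since $\mu$ drops by at most a factor 10 per iteration, (5.3) gives $\theta=O(\mu)$. Now

$$f(x)-f(y)=\frac{m\,\theta^2\|u\|^2}{2(1-\theta)^2}.$$

So the first term on the right of (5.1) is $O(\mu)\,\omega R^2$. The second is $O(1/\mu)=o(b^2)$, since $\gamma_+>\mu$. Therefore $b^2=(1+o(1))\,\omega(1-\omega)R^2$, which gives

$$\tau=(1+o(1))\,\eta T^2,\qquad Z=(1+o(1))\,\omega R^2.$$

Substituting in (5.2) and (5.3),

$$\frac{R_+}R=\frac{1+o(1)}{1-m},\qquad\frac{\|y^+\|^2}{\|y\|^2}=(1+o(1))(1-m)^2\omega.\tag{5.6}$$

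*Step 3: eventually $\alpha\le1/2$.* By (5.6),

$$\frac{T_+}T=(1+o(1))\,\frac{1-\alpha(1-\eta)}{1-m}.$$

On $[1/10.2,\,1/1.02]$ we have $\eta(1-\eta)\ge1/53$. If $T\ge0.9$, then (5.5) gives

$$\alpha(1-\eta)\ge\frac{T^2}{53(1+T^2)}>0.008.$$

Recall that $m\le0.005$. For large $k$, it follows that $T\ge0.9$ implies $T_+\le0.999\,T$, while $T<0.9$ implies $T_+<0.91$. So eventually $T<0.91$, and then $\tau\le1$ and $\alpha\le1/2$.

*Step 4: the product of the factors $\omega_k$.* Divide the iterations into maximal blocks on which $\mu_k$ is constant. By (2.3),

$$\omega=\frac{1-\mu/\gamma_+}{1-\mu/\gamma},$$

so the product telescopes within each block.

Consider a late block, from iteration $i$ to iteration $l$. We have $\gamma_i\le10.2\mu$ and $\gamma_{l+1}-\mu=(1-\alpha_l)(\gamma_l-\mu)\ge0.01\mu$. Hence

$$\prod_{k=i}^l\omega_k\ge\frac1{101}\cdot\frac{10.2}{9.2}>\frac1{92}.$$

Let $n_k$ be the number of reductions of $\mu$ up to iteration $k$. By Step 1 and (5.6),

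$$10^{-n_k}=100\,\eta_k\,mT_k/R_k\ge(1-m)^{k+o(k)}.$$

So $\prod_{i=1}^k\omega_i\ge(1-m)^{k\log_{10}92+o(k)}$, and (5.6) gives

$$\|y^k\|^2\ge(1-m)^{(2+\log_{10}92)k+o(k)}.$$

Since $2+\log_{10}92<3.97$ and $x^{k+1}=(1-m)y^k$, the first inequality of the theorem follows. The second follows from

$$-3.97\log(1-m)\le\frac{3.97\,m}{1-m}\le4m\le-2\log\rho.$$

Finally, for every $f\in\mathcal F(m,L)$, (2.1) and strong convexity give $f(x^{k+1})\le(1-1/\kappa)f(y^k)\le(1-1/\kappa)f(x^k)$. This is the matching upper bound. □

**Remark.** Theorem 5.3 also covers Armijo backtracking from the trial step $1/L$ with parameter at most $1/2$, since that step is always accepted. It does not cover exact steepest descent steps, and the worst-case rate of GA with such steps remains open.
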